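\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\renewcommand{\emptyset}{\varnothing}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{Deception in Turret Defense: Exact Dilemma Conditions for Any Number of Attackers with Unknown Speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When can a team of Attackers profit from hiding its speed?
Shishika, Von Moll, Maity and Dorothy gave a test for a Turret that faces two identical Attackers with two possible speeds, in a restricted geometry.
We give a necessary and sufficient condition for any number of Attackers, any set of possible speed vectors, and every initial state.
Speed ratios are at most one, and strategies may depend on the history of play.
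For $n$ Attackers and $m$ speed vectors, the minimax regret of a deterministic Turret equals the Value of a game with at most $n+m-1$ rounds, in which the Turret picks a direction and the Attackers pick constant velocities.
Infinite sets of speed vectors reduce to their finite subsets.
For two Attackers with totally ordered speed vectors the condition is explicit, and it corrects the test of the 2024 preprint in one case.
We also show that the regret is at most $\lfloor n/2\rfloor$, which is sharp.
For two Attackers with a common speed, we find the Value of the randomized game under every prior.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} agent that moves at full speed tells its opponent how fast it is.
Moving slowly costs ground, but it may leave the opponent unable to choose the right response.
Shishika, Von Moll, Maity and Dorothy~\cite{source} showed that this exchange can pay off against a Turret that guards a disk.
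In their game, two Attackers share a maximum speed that is either slow or fast.
The Turret faces a \emph{dilemma} if no single strategy is optimal against both speeds.
Their main result~\cite[Theorems~1--3]{source} states that, when the two speeds call for opposite capture orders, the dilemma is avoidable exactly if the Turret starts in a certain arc $\mathcal{R}_\text{1v1}$.

That result rests on the complete-information solution for two Attackers~\cite{trp}.
It assumes that the Turret must reverse between the two captures, and it leaves out the singular part of that solution.
Attackers with different capabilities are mentioned in~\cite[Sec.~II-C]{source} as a generalization that is not pursued.

We remove these restrictions by an argument that needs no complete-information solution.
Suppose that the Attackers have one motion that defeats a Turret turning clockwise (CW) at full rate, and another that defeats a Turret turning counterclockwise (CCW).
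They can join the two motions into a single curve, indexed by the Turret's angle, and retrace their steps whenever the Turret does.
Waiting and feinting then gain nothing for the Turret.
Nor can it stall, since the Attackers can slowly contract the whole curve toward the target.

For speed ratios in $(0,1]$ and history-dependent strategies, our contributions are:
(i)~an exact condition for a dilemma, together with the number of captures that it costs, for any number of Attackers, any set of speed vectors and every initial state (Theorems~\ref{thm:force}--\ref{thm:main});
(ii)~an explicit form of this condition for two Attackers with totally ordered speed vectors, singular states included (Theorem~\ref{thm:two});
(iii)~the sharp bound $\lfloor n/2\rfloor$ on the cost of a dilemma to a deterministic Turret (Theorem~\ref{thm:half}); and
(iv)~the Value of the randomized game for two Attackers with a common speed drawn from any prior (Theorem~\ref{thm:bayes}).
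Section~\ref{sec:numerical} also shows that Theorem~3 of~\cite{source} can fail when one Turret-winning arc lies inside the other.

\subsection{Related Work}

\paragraph*{Hidden Capability}
The model, the notion of an information-limiting strategy, and the idea of moving slowly along the heading of a fast Attacker are due to~\cite{source}.
A journal version appeared as~\cite{journal}; our statement numbers and our counterexample refer only to the preprint.
Wu \emph{et al.}~\cite{wu} review subsequent work that admits a continuum of speeds, still common to the Attackers.
They themselves derive dilemma conditions for two Attackers with different unknown speeds, against a mobile Defender of a half-plane.
Hidden capability has also been studied in the homicidal chauffeur game~\cite{chauffeur}, and in linear-quadratic games, where play splits into a concealment phase and a complete-information phase~\cite{milzman}.
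We know of no earlier exact condition for an arbitrary number of Attackers.

\paragraph*{Pursuit Along a Curve}
A pursuer on a line that must intercept targets with \emph{prescribed} velocities need not wait, and need turn only at interceptions~\cite{helvig}.
Theorem~\ref{thm:avoid} is a counterpart for targets that react and hold private information.
Evaders that steer by the pursuer's displacement while drifting forward appear in~\cite{abel}, and the switching rule in~\cite[Theorem~3]{source} also alternates between two responses to the Turret.
Our retracing strategy is related to both ideas.
As in~\cite{cardaliaguet}, we use a reaction delay to make play well defined; without one, both sides of a pursuit game can have winning strategies~\cite{bollobas}.

\section{Preliminaries}
This section sets up the game with $n$ Attackers, introduces a running example, and explains how one Attacker strategy is shared by teams of different speeds.

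\subsection{Problem Formulation}

The target is the closed unit disk, with the Turret at its center.
A \emph{Turret path} is a $1$-Lipschitz function $\theta_T:[0,\infty)\to\mathbb{R}$, giving the direction of a ray from the origin.
An \emph{Attacker path} $\x=(\x_1,\dots,\x_n)$ consists of $1$-Lipschitz planar curves, one for each Attacker $A_i$.
The initial state is given, with every Attacker outside the target and off the ray.
We write $(r_i,\varphi_i)$ for the polar coordinates of $A_i$, and $d_i\in[0,\pi]$ for its angular distance from the ray.

An Attacker is \emph{in play} until it is removed by the first of the following events:
\begin{itemize}
\item \emph{Capture}: $d_i=0$;
\item \emph{Breach}: $r_i=1$ and $d_i>0$.
\end{itemize}
The payoff $J$, which the Turret minimizes, is the number of breaches.
Paths continue after removal only for bookkeeping.\footnote{Our Attacker strategies succeed against every Turret path, so it does not matter whether the Turret sees these continuations. A Turret that does not see them can treat removed Attackers as standing still.}

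The \emph{type} of the team is its vector $\nu\in(0,1]^n$ of maximum speeds.
A path is \emph{$\nu$-admissible} if each $\x_i$ is $\nu_i$-Lipschitz.
Types are ordered componentwise.
The Turret knows only that $\nu$ lies in a given nonempty set $\N\subseteq(0,1]^n$.

A \emph{Turret strategy} $\gamma$ maps Attacker paths to Turret paths, so that $\theta_T(t)$ depends only on $\x$ over $[0,t]$.
In particular, the Turret may use all past speeds.
An \emph{Attacker strategy} $\beta$ maps Turret paths to Attacker paths so that, for some delay $h>0$, $\x(t)$ depends only on $\theta_T$ over $[0,t-h]$.
By induction over intervals of length $h$, each pair $(\gamma,\beta)$ produces a unique play.

For a \emph{quota} $q:\N\to\{0,\dots,n\}$, define
\begin{equation}\label{eq:V}
V(\N,q)=\min_\gamma\,\max_{\nu\in\N}\,\max_{\x}\,\big[J(\x,\gamma(\x))-q(\nu)\big],
\end{equation}
where $\x$ ranges over the $\nu$-admissible paths.
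The extrema are attained because the bracket takes finitely many values.
The complete-information Value is $J^*(\nu)=V(\{\nu\},0)$, and it is nondecreasing in $\nu$.

\begin{definition}[Regret and Dilemma]
The \emph{regret} of $\N$ is $V(\N,J^*)\ge0$.
We call $\N$ a \emph{dilemma} if its regret is positive.
\end{definition}

\subsection{Motivating Example}\label{sec:example}

Take two Attackers whose common maximum speed is $1/2$ or $1$, and let
\begin{equation}\label{eq:example}
\theta_T=0,\quad (r_1,\varphi_1)=(2,d),\quad (r_2,\varphi_2)=(1.1,-0.1),
\end{equation}
with $0.25\le d\le0.68$.
The Turret can capture two slow Attackers, provided that it takes $A_2$ first.
Against fast Attackers it can be sure of stopping only $A_1$.
Section~\ref{sec:numerical} shows that this conflict is a dilemma exactly when $d$ exceeds a threshold $d^*\approx0.4705$.

\subsection{Information Limiting Strategy}

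\begin{definition}[Enforcement]
An Attacker strategy $\beta$ \emph{enforces} level $L$ for $(\N,q)$ if, against every Turret path, there is $\nu\in\N$ such that the response of $\beta$ is $\nu$-admissible and $J\ge q(\nu)+L$.
\end{definition}

Such a strategy makes no reference to the true type.
A team of type $\nu$ carries it out as the strategy $\beta^\nu$: follow $\beta$ for as long as the path remains $\nu$-admissible, and then head radially to the target.
All types that can still follow $\beta$ move identically, which is the information-limiting property of~\cite{source}.

If the play of $(\gamma,\beta)$ is $\nu$-admissible, it is also the play of $(\gamma,\beta^\nu)$.
Hence every Turret strategy concedes at least $q(\nu)+L$ breaches to some type $\nu$, and $V(\N,q)\ge L$.

\section{Complete-information Game}
This section concerns a single Attacker, so we drop its index.

\subsection{One Attacker}

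For $v\in(0,1]$ and $r\ge1$, let
\begin{equation}
w(r;v)=\int_1^r\sqrt{v^{-2}-\rho^{-2}}\,d\rho .
\end{equation}
The functions $\varphi\pm w(r;v)$ have gradients of norm $1/v$, directed along the tangents to the circle of radius $v$ about the origin.
Thus, at speed at most $a$,
\begin{equation}\label{eq:rate}
\Big|\frac{d}{dt}\big(\varphi\pm w(r;v)\big)\Big|\le\frac{a}{v},
\end{equation}
with equality at speed $a$ along the corresponding tangent (cf.~\cite[Lemma~1]{source}).
Moving inward along such a tangent from radius $r$ to radius $\rho$ changes the polar angle by $\pm[\cos^{-1}(v/r)-\cos^{-1}(v/\rho)]$.

We call an Attacker \emph{$v$-free} if $d>w(r;v)$.
An Attacker at the moment of its breach is $v$-free for every $v$.

\begin{lemma}[\cite{local,circular}]\label{lem:1v1}
An Attacker with maximum speed $v$ can force a breach if it is $v$-free.
Otherwise the Turret prevents its breach by turning toward it at unit rate.\footnote{For our classes of strategies, this also follows from Lemma~\ref{lem:sweep} and from Theorem~\ref{thm:force} with one Attacker and one type. Their proofs do not use Lemma~\ref{lem:1v1}.}
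\end{lemma}

The Attackers do not obstruct each other, so all free Attackers can force their breaches simultaneously.

\subsection{One Attacker Against a Sweep}

A \emph{sweep} in direction $\sigma\in\{+1,-1\}$ is the motion $\dot\theta_T=\sigma$.
After a rotation and a reflection, we may take $\theta_T(t)=t$.
Choose the polar angle $\varphi(t)$ continuously, with $\varphi(0)=\delta\in(0,2\pi)$, and call $\ell(t)=\varphi(t)-t$ the Attacker's \emph{lead}.
Outside the target $|\dot\varphi|<1$.
Hence the lead decreases strictly, and capture occurs exactly when it reaches zero.

The next lemma includes the Runner's capture time from~\cite{trp}.

\begin{lemma}\label{lem:sweep}
Consider an Attacker with maximum speed $a$, initial radius $r$ and initial lead $\delta$.
If $\delta>w(r;a)$, it can breach against the sweep with a constant velocity.
Otherwise it is captured on every path, and the latest capture time is attained and equals the unique root $c\in(0,\sqrt{r^2-1}/a]$ of
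\begin{equation}\label{eq:runner}
c=\delta+\sin^{-1}(ac/r).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:rate}, $\ell(t)-w(r(t);a)$ is nonincreasing, and it is constant along a tangent run, which reaches the target.
On the target it equals the lead.
So a breach is possible exactly when $\delta>w(r;a)$.

Suppose $\delta\le w(r;a)$, and put $t_1=\sqrt{r^2-1}/a$.
The function $f(t)=\delta+\sin^{-1}(at/r)-t$ decreases strictly on $[0,t_1]$, and $f(0)>0$.
The run along a tangent to the unit circle ends with lead $f(t_1)$ and cannot breach, so $f(t_1)\le0$.
This gives the root $c$.
Up to time $c$ every path stays within distance $ac$ of its start, so $\ell(c)\le f(c)=0$.
Equality holds for the straight run to the point where a ray from the origin touches that disk.
Along this run the radius decreases to $\sqrt{r^2-a^2c^2}\ge1$.
\end{proof}

We set $c=\infty$ when $\delta>w(r;a)$.
In both cases, the Attacker can avoid being captured before time $t$ if and only if $t\le c$.

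\begin{lemma}\label{lem:straight}
Suppose that a path $\x$ of speed at most $a$ is not removed by the sweep, or by a breach, before time $\tau$.
Then there is a constant velocity of norm at most $a$ with which the Attacker either breaches before $\tau$, or arrives at $\x(\tau)$ at time $\tau$ without being removed earlier.
\end{lemma}
\begin{proof}
Assume $\tau>0$.
Let $t^*$ be the least $t\in(0,\tau]$ for which the segment from $\x(0)$ to $\x(t)$ meets the target, or $t^*=\tau$ if there is none.
For $t\le t^*$ these segments miss the open unit disk.
The polar angle of $\x(t)$, continued from $\delta$ along the segment, is therefore continuous in $t$.
It is congruent to $\varphi(t)$ modulo $2\pi$, so it equals $\varphi(t)$.

Use the velocity $(\x(t^*)-\x(0))/t^*$.
The segment touches the target at most once, so the lead decreases strictly to $\ell(t^*)\ge0$ and is positive before $t^*$.
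If the target is touched before $t^*$, the Attacker breaches.
This must happen when $t^*<\tau$, because then $\x(t^*)$ is outside the target.
In the remaining case $t^*=\tau$, and the second alternative holds.
\end{proof}

\section{General Configuration}\label{sec:general}
We now return to $n$ Attackers and fix a quota $q$.
We first define a game with finitely many rounds, and then show that each side can secure its Value in continuous time.

\subsection{The Sweep Game}

A \emph{position} is a tuple $P=(\theta,(\x_i)_{i\in I},k,S)$.
Here $\theta$ is the Turret's angle, $I$ indexes the Attackers in play, $k$ counts past breaches, and $S\subseteq\N$ is finite and nonempty.
The \emph{rank} of $P$ is $|I|+|S|$.
The continuous game from $P$ has Attackers $I$, type set $S$, and payoff $k$ plus the number of new breaches.
We write $V(P)$ for the quantity \eqref{eq:V} in that game, and $P_0(S)$ for the initial position with type set $S$.

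\begin{definition}[Move]
Let $I\ne\emptyset$.
A \emph{$\sigma$-move} from $P$ consists of a duration $\tau\ge0$, a nonempty set $S'\subseteq S$, and velocities with
\begin{equation}
\|\mathbf{v}_i\|\le\min_{\nu\in S}\nu_i,\qquad i\in I.
\end{equation}
During $[0,\tau]$ the Turret sweeps in direction $\sigma$, and $A_i$ moves with velocity $\mathbf{v}_i$, stopping if it reaches the target.
The resulting position $P'$ records the state at time $\tau$, after all removals, with type set $S'$.
We require that no capture occur before $\tau$, and that $P'$ have smaller rank than $P$.
\end{definition}

By shrinking $S$, the Attackers stop imitating some types and may move faster in later rounds.
Standing still until the first capture, with $S'=S$, is always a move.
Define, by induction on rank,
\begin{equation}\label{eq:Phi}
\Phi(P)=
\begin{cases}
k-\min_S q, & I=\emptyset,\\[2pt]
\displaystyle\min_{\sigma=\pm1}\ \max_{\sigma\text{-moves}}\Phi(P'), & I\neq\emptyset .
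\end{cases}
\end{equation}
From $P_0(S)$ there are at most $n+|S|-1$ rounds, each involving at most $2n+1$ real parameters.
We have
\begin{equation}\label{eq:bounds}
k-\min_S q\ \le\ \Phi(P)\ \le\ k+|I|-\min_S q .
\end{equation}
The lower bound follows by standing still in every round.
The upper bound holds because a move never increases $k+|I|$ or enlarges $S$.

\subsection{Attackers Forcing Dilemma}

We begin by counting the Attackers that avoid capture, whether or not they breach.

\begin{lemma}\label{lem:retrace}
For every position $P$ there are $\varepsilon_P>0$ and an Attacker strategy, defined on all Turret paths with $|\theta_T(0)-\theta|\le\varepsilon_P$, with the following properties.
Its paths stay in a fixed bounded set outside the open unit disk.
Each of its responses is admissible for some $\nu\in S$ such that
\begin{equation}\label{eq:survive}
k+\#\{i\in I: A_i\text{ is never captured}\}\ge q(\nu)+\Phi(P).
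\end{equation}
\end{lemma}
\begin{proof}
We use induction on rank; the case $I=\emptyset$ is immediate.
For each $\sigma$, choose a $\sigma$-move, of duration $\tau_\sigma$, whose result $P_\sigma$ satisfies $\Phi(P_\sigma)\ge\Phi(P)$.
If some $\tau_\sigma$ is zero, then $P_\sigma$ differs from $P$ only by having fewer types, and its strategy serves for $P$.
So assume that both durations are positive.

\emph{The curve.}
For $0\le u\le\tau_\sigma$, let $\Xi_i(\sigma u)$ be the location of $A_i$ at time $u$ of the $\sigma$-move.
This defines $\Xi_i$ on $[-\tau_-,\tau_+]$, and $\Xi_i$ is $\nu_i$-Lipschitz for every $\nu\in S$.
Let $K_i$ be the compact interval of those $s$ for which $\Xi_i$ does not touch the target at any parameter strictly between $0$ and $s$.
For $s\in K_i$, let $g_i(s)$ be the angular distance between $\Xi_i(s)$ and the direction $\theta+s$.
This function is continuous.
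It can vanish only at an endpoint $\sigma\tau_\sigma$, and only if $A_i$ is captured in the $\sigma$-move.

By compactness, we can choose $\eta\in(0,\min_\sigma\tau_\sigma)$ such that $4\eta\le\min_\sigma\varepsilon_{P_\sigma}$ and
\begin{equation}\label{eq:eta}
g_i(s)>4\eta\quad\text{for } s\in K_i,\ \sigma s\ge0,
\end{equation}
whenever $A_i$ is not captured in the $\sigma$-move.
We then choose $\varepsilon=\varepsilon_P\in(0,\eta]$ such that, for all $i\in I$,
\begin{equation}\label{eq:eps}
g_i(s)>2\varepsilon\quad\text{for } s\in K_i\cap[-\tau_-+\eta,\ \tau_+-\eta].
\end{equation}

\emph{The strategy.}
In the first two phases below, $\x_i(t)=\Xi_i(s(t))$.
\begin{enumerate}
\item Set $s(t)=0$ for $t\le\varepsilon$, and $s(t)=\theta_T(t-\varepsilon)-\theta_T(0)$ afterwards. Stop when $s$ first reaches $\sigma(\tau_\sigma-\eta)$ for some $\sigma$.
\item Move $s$ on to $\sigma\tau_\sigma$ at unit rate, ignoring the Turret.
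\item Use the strategy for $P_\sigma$. Attackers absent from $P_\sigma$ stand still.
\end{enumerate}
This strategy has a positive delay, and its paths lie in a fixed bounded set outside the open unit disk.
Since $s$ is $1$-Lipschitz, phases 1 and 2 are admissible for every type in $S$.
The error $|\theta_T(t)-\theta-s(t)|$ is at most $2\varepsilon$ in phase~1, and at most $2\varepsilon+2\eta\le4\eta$ in phase~2.
In particular, the strategy for $P_\sigma$ applies when phase~3 begins.

\emph{The outcome.}
Up to the first time that $A_i$ reaches the target, continuity keeps $s(t)$ in $K_i$, and after that time $A_i$ cannot be captured.
So \eqref{eq:eps} rules out any capture in phase~1.
If that phase never ends, \eqref{eq:survive} follows from the upper bound in \eqref{eq:bounds}.

Otherwise, \eqref{eq:eta} shows that an Attacker captured in phase~2 is also captured in the $\sigma$-move.
Every Attacker that breaches in that move has therefore breached by the end of phase~2.
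Every Attacker present in $P_\sigma$ is, at that moment, either in play or has already breached.
The left side of \eqref{eq:survive} is thus at least the corresponding count for the play from $P_\sigma$.
By induction, that count is at least $q(\nu)+\Phi(P_\sigma)$ for a type $\nu$ of $P_\sigma$ for which phase~3 is admissible.
The whole response is then $\nu$-admissible.
\end{proof}

The Turret could hold this strategy in phase~1 forever.
A contraction removes that possibility.

\begin{theorem}\label{thm:force}
From every position $P$, the Attackers have a strategy that enforces level $\Phi(P)$.
Under it, all Attackers are removed by a time that does not depend on the Turret path.
\end{theorem}
\begin{proof}
Assume $I\ne\emptyset$.
Let $R>1$ bound the radii of the paths in Lemma~\ref{lem:retrace}, and let $\mu>0$ be the smallest component of any type in $S$.
Take $t_0>0$ smaller than $\varepsilon_P$, than $(R-1)/\mu$, and than every initial $d_i$.
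Let $\y$ be the path that waits until $t_0$ and then follows the strategy of Lemma~\ref{lem:retrace}.
No capture occurs during the wait, so $\y$ is admissible for some $\nu\in S$ satisfying \eqref{eq:survive}.

The Attackers actually play
\begin{equation}
\x_i(t)=\lambda(t)\,\y_i(t).
\end{equation}
On $[0,t_0]$, the factor $\lambda$ decreases linearly from $1$ to $\lambda_0=1-\mu t_0/R$.
It then decreases at rate $(1-\lambda_0)\mu/R$ until it equals $1/R$, and it is constant afterwards.
Before $t_0$ all speeds are at most $\mu$.
After $t_0$,
\begin{equation}
\|\dot\x_i\|\le\lambda_0\nu_i+(1-\lambda_0)\mu\le\nu_i .
\end{equation}
Hence $\x$ is $\nu$-admissible.

The path $\x_i$ has the same polar angle as $\y_i$, and it reaches the target no later.
If $\y_i$ is never captured, then neither is $\x_i$.
Once $\lambda=1/R$, every $\x_i$ has reached the target, so every uncaptured Attacker has breached.
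The claim follows from \eqref{eq:survive}.
\end{proof}

\subsection{Turret Avoiding Dilemma}

For an observed path from $P$ and a type $\nu$, let
\begin{equation}
t_\nu=\sup\{t:\text{the path is $\nu$-admissible on }[0,t]\}.
\end{equation}
If $t_\nu$ is finite, we say that $\nu$ is \emph{ruled out} at that time.

\begin{definition}[Sweep Strategy]
At $P$, sweep in a direction that attains the minimum in \eqref{eq:Phi}.
Continue until the first time $\tau$ at which a capture occurs or a type in $S$ is ruled out.
Then restart from the current state with type set $\{\nu\in S:t_\nu>\tau\}$.
If no Attacker or no type remains, keep the current direction.
\end{definition}

The path over $[0,t]$ determines whether $\tau<t$, and in that case it determines $\tau$ and the new position.
So this is a Turret strategy.

\begin{theorem}\label{thm:avoid}
From every position $P$, the sweep strategy concedes a payoff of at most $q(\nu)+\Phi(P)$ on every $\nu$-admissible path, for every $\nu\in S$.
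Consequently $V(P)=\Phi(P)$.
The strategy reverses direction only at a capture or when a type is ruled out, and from $P_0(S)$ it does so at most $n+|S|-2$ times.
\end{theorem}
\begin{proof}
We use induction on rank, the case $I=\emptyset$ being immediate.
By Theorem~\ref{thm:force} and the induction hypothesis, $V=\Phi$ at all positions of smaller rank than $P$.
Let $\sigma$ be the chosen direction.

Suppose that the Turret sweeps in direction $\sigma$ on $[0,\tau]$, that the path is admissible on this interval for all types in $S$, and that no capture occurs before $\tau$.
Let $P'$ be the resulting position, with any nonempty type set $S'\subseteq S$.
We claim that
\begin{equation}\label{eq:claim}
\Phi(P')\le\Phi(P)\quad\text{if $P'$ has smaller rank than $P$.}
\end{equation}
Apply Lemma~\ref{lem:straight} to each Attacker, up to $\tau$ or its earlier breach.
With the new constant velocities, each Attacker either breaches by time $\tau$, or has the same fate and location at $\tau$ as before.
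These velocities, with $\tau$ and $S'$, form a $\sigma$-move.
Its result $P''$ differs from $P'$ only in that some Attackers, in play or just captured in $P'$, have been counted as breaches.
From $P'$, the Turret can ignore those Attackers and use an optimal strategy for $P''$.
Each of them adds at most one breach, so $V(P')\le V(P'')$.
Hence $\Phi(P')\le\Phi(P'')\le\Phi(P)$, which proves \eqref{eq:claim}.

Now fix $\nu\in S$ and a $\nu$-admissible path.
If the strategy restarts at a finite time, the new position has smaller rank and retains $\nu$.
The bound then follows from \eqref{eq:claim} and the induction hypothesis.
If it never restarts and no breach occurs, use the lower bound in \eqref{eq:bounds}.
If it never restarts and breaches do occur, apply \eqref{eq:claim} at the last breach with $S'=S$, and use the lower bound in \eqref{eq:bounds} at $P'$.

Finally, each restart lowers the rank, and a new direction is chosen only at positions of rank at least two.
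\end{proof}

\subsection{Arbitrary Sets of Speeds}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
For every $n$, every initial state, every nonempty $\N\subseteq(0,1]^n$ and every quota $q$,
\begin{equation}\label{eq:main}
V(\N,q)=\max_{\substack{S\subseteq\N\\ 0<|S|<\infty}}\Phi\big(P_0(S)\big),
\end{equation}
and the Attackers can enforce this level in bounded time.
In particular, with $q=J^*$, the right side is the regret, and $\N$ is a dilemma if and only if it is positive.

If $\N$ is finite, the maximum is attained at $S=\N$.
If $\N$ is totally ordered and the maximum is positive, it is attained with $|S|\le n$.
\end{theorem}
\begin{proof}
Let $L$ be the right side of \eqref{eq:main}.
Theorem~\ref{thm:force}, applied to a maximizing $S$, enforces $L$ in bounded time.
Hence $V(\N,q)\ge L$.

For the converse, give the Turret paths the topology of locally uniform convergence, in which they form a compact Hausdorff space.
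By Tychonoff's theorem, the maps from Attacker paths to Turret paths form a compact space, and the strategies form a closed subset of it.
Fix an Attacker path.
A breach by $A_i$ means that $d_i>0$ on the compact interval ending when $A_i$ first reaches the target.
This is an open condition on the Turret path.
Consequently, the set $\Gamma_\nu$ of strategies that concede at most $q(\nu)+L$ on all $\nu$-admissible paths is closed.
By Theorem~\ref{thm:avoid}, any finitely many of the sets $\Gamma_\nu$ have a common element.
So all of them do, and $V(\N,q)\le L$.

The statement about finite $\N$ holds because $V(S,q)$ is nondecreasing in $S$.
If $S$ is totally ordered, keeping only the fastest type for each value of $q$ leaves $V(S,q)$ unchanged.
A type with $q=n$ never makes the bracket in \eqref{eq:V} positive, so it can also be dropped when $V(S,q)>0$.
\end{proof}

The benchmark $J^*(\nu)$ is itself given by \eqref{eq:Phi}, with $S=\{\nu\}$ and $q=0$.
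No separate solution of the complete-information game is needed.

\section{Two Attackers}\label{sec:two}
For two Attackers and a totally ordered $\N$, Theorem~\ref{thm:main} shows that $\N$ is a dilemma exactly when some pair of its types is.
This covers any range of common speeds.
We now give an explicit test for a pair.

\subsection{Escape Windows}

Consider one Attacker with radius $r$ and lead $\delta$ against a sweep.
We ask at which times it can be $b$-free, having moved only at speed $a\le b$.
Define $\rho_b>1$ by $w(\rho_b;b)=\pi$, and let
\[
\Delta_b(r)=\cos^{-1}(b/r)-\cos^{-1}(b/\rho_b).
\]
For $z\ge0$, set
\begin{equation}\label{eq:D}
D_b(r,z)=
\begin{cases}
\sqrt{r^2+\rho_b^2-2r\rho_b\cos z}, & z<\Delta_b(r),\\
b\,\big(w(r;b)+z-\pi\big), & z\ge\Delta_b(r).
\end{cases}
\end{equation}
The first branch is the distance to the corner of the $b$-free region, directly behind the Turret.
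It accounts for the singular case.

\begin{definition}[Escape Window]
For $0<a\le b\le1$, the \emph{escape window} of the Attacker is
\begin{equation}
E(a,b)=\{t\ge0:\ D_b(r,|t+\pi-\delta|)<at\}.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:window}
Let the Attacker move at speed at most $a$ against the sweep.
\begin{enumerate}
\item[(i)] If it is not removed before $t$ and is $b$-free at $t$, then $t\in E(a,b)$.
\item[(ii)] If $t\in E(a,b)$, it has a path on which it either breaches by time $t$, or is in play and $b$-free at $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\subsection{The Dilemma Test}

Let the two types be $a=(a_1,a_2)\le b=(b_1,b_2)$.
Write $E_i^\sigma$ for the windows of $A_i$ against the sweep in direction $\sigma$.
Write $c_i^\sigma$ for its time $c$ from Lemma~\ref{lem:sweep} at speed $a_i$.
We call $\sigma$ \emph{safe} for $a$ if
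\begin{equation}\label{eq:safe}
E_j^\sigma(a_j,a_j)\cap[0,c_i^\sigma]=\emptyset\quad\text{for }(i,j)=(1,2),(2,1).
\end{equation}
We call $\sigma$ \emph{covered} if
\begin{equation}\label{eq:covered}
E_1^\sigma(a_1,b_1)\cap E_2^\sigma(a_2,b_2)=\emptyset .
\end{equation}

\begin{theorem}\label{thm:two}
Let $n=2$, with any initial state.
\begin{enumerate}
\item[(i)] $J^*(\nu)=0$ if and only if some direction is safe for $\nu$, and $J^*(\nu)=2$ if and only if each $A_i$ is $\nu_i$-free.
\item[(ii)] Types $a\le b$ form a dilemma if and only if $J^*(a)=0$, $J^*(b)=1$, and no direction is both safe for $a$ and covered.
\end{enumerate}
\end{theorem}
\begin{proof}
The statement about $J^*=2$ follows from Lemma~\ref{lem:1v1}.
If $J^*(a)=J^*(b)$, a strategy optimal for $b$ is optimal for both types.
If $J^*(b)=2$, the same is true of a strategy optimal for $a$.
For (ii), it remains to show that the quotas $q(a)=0$ and $q(b)=1$ can both be met exactly when some direction is safe and covered.

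Suppose that $\sigma$ is safe and covered.
Sweep in direction $\sigma$ until the first time $t$ at which an Attacker is removed or $a$ is ruled out.
If there is no such time, there is no breach.
Otherwise $t\le\min\{c_1^\sigma,c_2^\sigma\}$.
By \eqref{eq:safe} and Lemma~\ref{lem:window}(i), neither $A_j$ is $a_j$-free at time $t$, and in particular neither breaches then.
If a capture occurs at $t$, turn toward the remaining Attacker, if any.
By Lemma~\ref{lem:1v1}, this gives $J=0$ against $a$, and clearly $J\le1$ against $b$.
If no capture occurs, the type is $b$.
By \eqref{eq:covered} and Lemma~\ref{lem:window}(i), some $A_i$ is not $b_i$-free, and turning toward it gives $J\le1$.

Conversely, suppose that the quotas can be met.
By Theorem~\ref{thm:avoid}, the sweep strategy meets them; let $\sigma$ be its first direction.
It keeps this direction as long as the path is $a$-admissible and no capture occurs.
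Suppose that $t\in E_j^\sigma(a_j,a_j)\cap[0,c_i^\sigma]$.
Let $A_i$ avoid capture before $t$, and let $A_j$ follow Lemma~\ref{lem:window}(ii) and then Lemma~\ref{lem:1v1}.
This gives a breach on an $a$-admissible path, a contradiction.
Suppose next that $t$ lies in both windows in \eqref{eq:covered}.
Let both Attackers follow Lemma~\ref{lem:window}(ii) until $t$, and then use Lemma~\ref{lem:1v1} at the speeds $b_i$.
This gives two breaches, again a contradiction.

The same argument with the single type $a$, omitting everything about $b$, proves the statement about $J^*=0$.
\end{proof}

\subsection{Conflicting Directions}

To compare with~\cite{source}, take common speeds $a<b$, and put $\alpha=a/b$ and $w_i=w(r_i;b)$.
Let $\theta_T=0$, $\varphi_1=d_1$ and $\varphi_2=-d_2$, with $d_i\in(0,\pi)$.
Suppose that $d_1\le w_1\le\pi$ and $d_2>w_2$, so that $A_2$ is $b$-free and $A_1$ is not.
Then $r_i\le\rho_b$, and only the second branch of \eqref{eq:D} occurs.
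For the CW sweep the leads are $2\pi-d_1$ and $d_2$, so
\begin{align*}
E_1^-(a,b)&=\Big(\frac{w_1-d_1}{1+\alpha},\ \frac{2\pi-d_1-w_1}{1-\alpha}\Big),\\
E_2^-(a,b)&=\Big[0,\ \frac{d_2-w_2}{1-\alpha}\Big).
\end{align*}
Both intervals are nonempty.
Hence CW is covered exactly when
\begin{equation}\label{eq:linear}
\frac{d_2-w_2}{1-\alpha}\le\frac{w_1-d_1}{1+\alpha}.
\end{equation}

The test in~\cite{source} uses the arcs $[\varphi_i-w_i,\varphi_i+w_i]$ from which the Turret can stop a fast $A_i$.
The set $\mathcal{R}_\text{1v1}$ is their intersection, dilated about its center by $1/\alpha$.
When the intersection is $[d_1-w_1,\,w_2-d_2]$, the condition $0\in\mathcal{R}_\text{1v1}$ rearranges to \eqref{eq:linear}, so the two conditions agree.
When one arc lies inside the other they can differ, as Sec.~\ref{sec:numerical} shows.

\section{Value of Deception}
This section measures what the Attackers gain, first in the worst case and then on average.

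\subsection{Worst Case}

\begin{theorem}\label{thm:half}
For every initial state and every $\N\subseteq(0,1]^n$, the regret is at most $\lfloor n/2\rfloor$.
For every $n$, this bound is attained at some initial state with two possible common speeds.
\end{theorem}
\begin{proof}
In one of the two directions, at least $\lceil n/2\rceil$ Attackers have lead at most $\pi$.
Sweep in that direction forever.
For these Attackers the lead equals $d_i$, so by Lemma~\ref{lem:sweep} only those that start $\nu_i$-free can breach.
By Lemma~\ref{lem:1v1}, there are at most $J^*(\nu)$ such Attackers.
Hence $J\le J^*(\nu)+\lfloor n/2\rfloor$.

For sharpness, let $n\ge2$ and take \eqref{eq:example} with $d=0.65$.
Section~\ref{sec:numerical}, which does not rely on the present section, shows that this is a dilemma.
Place $\lfloor n/2\rfloor$ Attackers at the location of $A_1$, and the rest at that of $A_2$.
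The open-loop plan of that section stops all slow Attackers, so $J^*(1/2)=0$.
A CCW sweep stops the first group at either speed, so $J^*(1)\le\lceil n/2\rceil$.
Let the two groups copy the two-Attacker strategy of Theorem~\ref{thm:force}.
In every play, either a whole group breaches on a path admissible for speed $1/2$, or both groups breach.
In either case the excess over $J^*$ is at least $\lfloor n/2\rfloor$.
\end{proof}

\subsection{A Prior on the Speed}

Let $n=2$, and let the common speed $\nu$ be drawn from a Borel probability measure $p$ on $(0,1]$.
Both sides may randomize privately, and the payoff is $\mathbb{E}J$.
The Attackers see $\nu$ and draw from a countable list of strategies, with probabilities measurable in $\nu$, using only strategies whose paths are $\nu$-admissible.
The Turret draws its strategy independently, in any way that makes $J$ measurable.

The sets $N_j=\{\nu:J^*(\nu)=j\}$ are intervals.
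Let $T_j(v)=p(N_j\cap(v,1])$, and define
\begin{equation}
\kappa=\min\Big\{p(N_0),\ p(N_1),\ \inf_{a,b}\big[T_0(a)+T_1(b)\big]\Big\}.
\end{equation}
The infimum runs over the pairs $(a,b)\in N_0\times N_1$ that are not dilemmas, with $\inf\emptyset=\infty$.
These pairs are given by Theorem~\ref{thm:two}.

\begin{theorem}\label{thm:bayes}
For two Attackers with a common speed, every initial state and every prior $p$, the randomized game has the Value
\begin{equation}\label{eq:bayes}
\int J^*\,dp+\kappa .
\end{equation}
Deterministic Turret strategies come arbitrarily close to this Value.
\end{theorem}
\begin{proof}
A finite set of speeds has a fastest member.
So Theorem~\ref{thm:main}, with a constant quota, gives a strategy with $J\le1$ on $N_0\cup N_1$, and another with $J=0$ on $N_0$.
Their expected excesses over $J^*$ are at most $p(N_0)$ and $p(N_1)$, respectively.
If $(a,b)\in N_0\times N_1$ is not a dilemma, one strategy gives $J=0$ for $\nu\le a$ and $J\le1$ for $\nu\le b$.
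Its expected excess is at most $T_0(a)+T_1(b)$.
This proves the upper bound.

For the lower bound we match slow speeds with fast ones, as in the classical duality between matchings and covers.
Let $(a,b)\in N_0\times N_1$ be a dilemma, and let $\beta$ enforce level one for $(\{a,b\},J^*)$.
All responses of $\beta$ are $b$-admissible.
Each play either has two breaches, or is $a$-admissible with at least one breach.
In the latter case it is also the play of $\beta^a$.
So every Turret strategy $\gamma$ satisfies
\begin{equation}\label{eq:pair}
J(\beta^a,\gamma)+J(\beta,\gamma)\ge2=J^*(a)+J^*(b)+1 .
\end{equation}

By default, each speed $\nu$ uses a strategy that secures $J^*(\nu)$, from Theorem~\ref{thm:force}.
Countably many such strategies suffice, since a team can copy a slower one in the same interval $N_j$.
This settles the case $\kappa=0$.

Let $\kappa>0$.
For $j=0,1$, let $Q_j:(0,p(N_j))\to N_j$ be the nonincreasing quantile map that carries Lebesgue measure to the restriction of $p$ to $N_j$.
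Then $T_j(Q_j(u))\le u$.
Using private randomness at the atoms of $p$, a team with $\nu\in N_j$ obtains a uniformly distributed label $u$ with $\nu=Q_j(u)$.

Fix an integer $M\ge3$ and put $\eta=\kappa/M$.
For $l=1,\dots,M-2$, let $l'=M-1-l$, $a=Q_0(l\eta)$ and $b=Q_1(l'\eta)$.
Since $T_0(a)+T_1(b)\le(M-1)\eta<\kappa$, this pair is a dilemma; let $\beta$ be as above.
Teams in $N_0$ with $u\in((l-1)\eta,l\eta]$ have speed at least $a$, and they switch to $\beta^a$.
Teams in $N_1$ with $u\in((l'-1)\eta,l'\eta]$ have speed at least $b$, and they switch to $\beta$.
All these groups are disjoint and have probability $\eta$.
By \eqref{eq:pair}, the expected payoff is at least $\int J^*\,dp+(M-2)\eta$ against every deterministic Turret strategy, and hence against every randomized one.
Let $M\to\infty$.
\end{proof}

For a prior on two speeds $a<b$, the setting of~\cite{source}, the gain $\kappa$ equals $\min\{p(\{a\}),p(\{b\})\}$ in a dilemma and zero otherwise.
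Indeed, if $(a,b)$ is a dilemma, then so is every pair $(a',b')\in N_0\times N_1$ with $a'\ge a$ and $b'\ge b$.

\section{Numerical Results}\label{sec:numerical}
We now work out the example \eqref{eq:example}, where $a=1/2$, $b=1$ and $0.25\le d\le0.68$.
Since $w(r;1)=\sqrt{r^2-1}-\cos^{-1}(1/r)$, we have
\[
w(2;1)\approx0.68485,\qquad w(1.1;1)\approx0.02856 .
\]
The integrand of $w(\cdot\,;1/2)$ lies between $\sqrt3$ and $2$, so $w(2;1/2)>1.7$ and $0.17<w(1.1;1/2)<0.2$.

\subsection{Initial Conditions}

Consider the open-loop plan that turns CW for time $0.2$ and CCW afterwards.
By Lemma~\ref{lem:sweep}, a slow $A_2$ cannot breach during the CW sweep.
Its lead falls from $0.1$ at rate at least $1/2$, so it is captured by time $0.2$.
At that time $A_1$ is in play with positive polar angle, and \eqref{eq:rate} gives
\begin{equation}\label{eq:plan}
\varphi_1-\theta_T-w(r_1;\nu)\le d+0.4-w(2;\nu).
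\end{equation}
For $\nu=1/2$ the right side is negative, so the CCW sweep captures $A_1$.
Thus $J^*(1/2)=0$.
Initially $A_2$ is $1$-free and $A_1$ is not, so $J^*(1)=1$.

The CCW direction is not safe for speed $1/2$.
If both Attackers stand still, then at time $0.2$ both are in play and $A_2$ is $1/2$-free, so \eqref{eq:safe} fails.
Hence CW is the only safe direction.
By Theorem~\ref{thm:two} and \eqref{eq:linear}, there is a dilemma exactly when
\begin{equation}
d>d^*=w(2;1)-3\big(0.1-w(1.1;1)\big)\approx0.4705 .
\end{equation}

\subsection{Nested Arcs}

Take $d=0.25$.
The fast arc of $A_2$ is approximately $[-0.129,-0.071]$, and it lies inside that of $A_1$, approximately $[-0.435,0.935]$.
So $\mathcal{R}_\text{1v1}$ has center $-0.1$ and half-width less than $0.058$, and it does not contain $\theta_T=0$.
The Turret can capture two slow Attackers in the order $A_2,A_1$, and it can stop a fast $A_1$ but not both fast Attackers.
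These are the hypotheses of~\cite[Theorem~3]{source}, which therefore predicts a dilemma.

However, the right side of \eqref{eq:plan} is now negative for $\nu=1$ as well.
The open-loop plan is optimal against both speeds, so there is no dilemma.
The discrepancy arises in~\cite[Lemma~4]{source}, which lets both ends of the intersection move inward at rate $\alpha$.
When both ends belong to one Attacker this is impossible, because $|\dot w|<\alpha$.

\section{Conclusion}
A deterministic Turret loses nothing by turning at full rate and reconsidering its direction only at a capture or when a type is ruled out, provided that there are finitely many types.
This fact gives an exact condition for a dilemma with any number of Attackers, and compactness extends the condition to any set of speeds.
Three questions remain.
The recursion \eqref{eq:Phi} is finite-dimensional, but we give no efficient algorithm for large $n$.
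For general infinite type sets, the Turret's strategy is shown to exist but is not constructed.
Finally, the randomized game is solved here only for two Attackers with a common speed.

\section*{APPENDIX}
\subsection*{Proof of Lemma~\ref{lem:window}}

Take $\theta_T(u)=u$ and fix $t$.
For a path with polar coordinates $(\rho(u),\varphi(u))$, where $\rho(0)=r$, put
\[
z(u)=\varphi(u)-t-\pi,\qquad G(u)=w(\rho(u);b)+|z(u)| .
\]
Then $|z(0)|=|t+\pi-\delta|$; write $D=D_b(r,|z(0)|)$.
If the path is not removed before $t$, its angular distance from the Turret at time $t$ is $\pi-|z(t)|$.
It is then $b$-free exactly when $G(t)<\pi$.
Conversely, a path that stays outside the target and has $G(t)<\pi$ has positive lead at time $t$, hence at all earlier times.
It is therefore in play and $b$-free at $t$.

\paragraph*{Singular case}
Suppose $|z(0)|<\Delta_b(r)$, which implies $r>\rho_b$.
By continuity, there is $v\in[0,b)$ with
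\[
|z(0)|=\cos^{-1}(v/r)-\cos^{-1}(v/\rho_b).
\]
Let $C$ be the point with $\rho=\rho_b$ and $z=0$.
The segment from the starting point to $C$ has length $D$.
It lies on a tangent to the circle of radius $v$, and the radius decreases along it.
The function
\[
U(\rho,z)=v|z|+\int_1^\rho\sqrt{1-v^2/s^2}\,ds
\]
changes by at most the length of any path outside the open unit disk.
Along this segment it decreases by exactly $D$.
At any point with $G<\pi$ we have $\rho<\rho_b$ and
\[
v|z|\le v\int_\rho^{\rho_b}\!\sqrt{b^{-2}-s^{-2}}\,ds<\int_\rho^{\rho_b}\!\sqrt{1-v^2/s^2}\,ds ,
\]
so $U<U(C)$.
Reaching such a point takes length greater than $D$, which proves (i).
If $D<at$, the Attacker can run to $C$, step slightly inward and wait.
Then $G(t)<\pi$, which proves (ii).

\paragraph*{Regular case}
Suppose $|z(0)|\ge\Delta_b(r)$, so that $D=b(G(0)-\pi)$.
By \eqref{eq:rate}, $G(t)\ge G(0)-at/b$, which proves (i).

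For (ii), let $D<at$.
If $G(0)<\pi$, the Attacker stands still.
Otherwise it moves at speed $a$ along the tangent to the circle of radius $b$ that decreases both $\rho$ and $|z|$, as in the slow-speed, fast-heading motion of~\cite{source}.
It stops as soon as $G=\pi$ or $\rho=1$.
Since $|z(0)|\ge\Delta_b(r)$, this line can reach $z=0$ only at a radius of at most $\rho_b$, where $G\le\pi$.
So $G$ decreases at rate $a/b$ up to the stopping time $t'$, and $t'\le D/a<t$.

If $\rho(t')>1$, the Attacker steps slightly inward and waits, so that $G(t)<\pi$.
If $\rho(t')=1$, then $|z(0)|\ge|z(t')|=G(t')\ge\pi$.
Because $z(0)=\delta-t-\pi<\pi$, the sign of $z$ is negative along the run.
Hence $G(t')=t+\pi-\varphi(t')$, and
\begin{align*}
\ell(t')&=t-t'+\pi-G(0)+at'/b\\
&>(1-a/b)(t-t')\ \ge\ 0 .
\end{align*}
The Attacker reaches the target with positive lead, so it breaches. \hfill$\square$

\end{document}
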